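# The Price of Activation Sparsity at Flat Minima when Tokens Share Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng et al. (2023) explain the activation sparsity of MLP blocks through flat minima. In Transformers the gradients of different tokens can cancel, so their argument either depends on the smallest eigenvalue $\lambda$ of the token Gram matrix or assumes independent weight noise for every token. We determine how much is really lost to this cancellation, for a pooled ReLU block of unrestricted width on normalized tokens of dimension $d$. If $\lambda>(d+1)/2$, one active neuron per sample suffices to reach the smallest Hessian trace. For every $\lambda<(d+1)/2$, there are tasks on which all flattest minima contain arbitrarily many neurons that fire on almost all tokens. We find the worst-case trade-off between flatness and sparsity up to absolute constants, for up to order $d$ active neurons. In particular, for $1\le\lambda\ll d$, coming within a factor of two of the smallest trace takes $\Theta(d/\lambda)$ active neurons. The lower bound survives the addition of clipped zeroth biases.

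## 1 Introduction

Trained Transformers activate only a small part of each MLP block on a given token (Li et al., 2023). Nothing in the training objective asks for this, and it can save much of the cost of inference. It is therefore useful to know which bias of training produces it, and when that bias can be relied on.

Peng et al. (2023) attribute it to flat minima. If a block processes one normalized token, every active neuron adds a nonnegative term to the Hessian trace (their Theorem 3). If it processes several tokens with the same weights, their gradients are summed before being squared and may cancel. The authors respond in three ways. Their Corollary 2 keeps a factor $\lambda_{\min}(X^\top X)$, which they suspect to be loose. Their Theorem 4 avoids this factor by assuming independent weight noise for each token. They also add position-dependent *zeroth biases* to counter the effects of weight sharing. This leaves open whether cancellation is a real obstacle or only a weakness of the proof.

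We show that it is real, and we measure it. Let $H_s$ be the smallest Hessian trace of an interpolating block with at most $s$ activations per sample on average, and let $H_\infty$ be the smallest trace overall. For $\lambda<(d+1)/2$, put $\gamma=\sqrt{(d+1)/(2\lambda)}-1$. Our main theorem states that, for $s$ between $1$ and a constant multiple of $d$,

$$
\sup_{\text{tasks}}\frac{H_s}{H_\infty}-1\;\asymp\;\gamma\,\min\left\{1,\sqrt{\frac{\log(e+1/\gamma)}{s}}\right\}.
$$

The paper is organized as follows:

- Section 3 defines the model and the measures of flatness and sparsity;
- Sections 4.1 and 4.2 give the intuition and rewrite the Hessian trace as a sum of costs of neurons;
- Section 4.3 shows that the flattest minima change character exactly at $\lambda=(d+1)/2$ (Theorem 1);
- Section 4.4 sparsifies an arbitrary flat minimum, and Section 4.5 builds a task on which no block of any width does substantially better;
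- Section 4.6 combines the two bounds (Theorem 2);
- Section 5 extends the lower bound to zeroth biases and partly independent noise (Theorem 3).

In summary, weight sharing can reverse the relation between flatness and sparsity, and the eigenvalue in Corollary 2 of Peng et al. (2023) governs by how much. Small eigenvalues are relevant because the tokens of a Transformer tend to become aligned (Ethayarajh, 2019; Dong et al., 2021).

## 2 Related Works

Peng et al. (2026) refine the explanation studied here into identities. They write activation sparsity as a ratio between a measure of flatness and a product of input norms and activation gradients, and they also treat several tokens. The gradients in this ratio depend on the trained network, and their evolution is measured in experiments. We instead compare all interpolants of a task, with bounds that depend only on the data.

Wen et al. (2023) prove that, for single inputs in convex position, a network with one neuron per sample minimizes the Hessian trace. Thus $H_1=H_\infty$ without weight sharing. This is the closest result to ours. Lemmas 1 and 2 adapt their argument, and Theorem 1(a) extends their conclusion to several tokens. Liu et al. (2023) had earlier linked a minimal trace to the absence of cancellation between *neurons*. Cancellation between *tokens* has the opposite effect. For a class of smooth activations, Gatmiry et al. (2024) show that flattest minima repeat one feature across all neurons. In our examples the activation is ReLU, and the active neurons must have different activation patterns.

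Liang et al. (2025) observe that a bound on the largest Hessian eigenvalue favors rarely active neurons. Liang et al. (2026) study this eigenvalue in pooled convolutional networks and relate generalization to whether halfspaces can isolate single patches. In our setting every single token can be isolated. What matters is whether the tokens of a sample can be isolated together.

Awasthi et al. (2024) and Boix-Adsera (2025) study which functions sparsely activated networks can learn or represent. Every task below has an exact interpolant with one activation per sample, so our lower bounds come from flatness and not from limited expressivity. Our upper bound starts from Maurey's sampling method (Pisier, 1981; Barron, 1993).

To our knowledge, no earlier work shows that weight sharing forces dense flattest minima, or determines the resulting trade-off.

## 3 Preliminary

### 3.1 Notation

A *task* consists of signs $\omega_1,\dots,\omega_k\in\{\pm1\}$, with $k\ge2$, and finitely many samples $(X,y)$. The label $y$ is $\pm1$. The columns $x_1,\dots,x_k\in\mathbb R^d$ of $X$ are tokens with $\|x_i\|^2=d$, as after a LayerNorm without affine parameters. All tokens in a task are distinct. The model is one shared block of any finite width, followed by pooling:

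$$
f(x)=\sum_j v_j\,\sigma(w_j\cdot x+t_j),\qquad F(X)=\sum_{i=1}^k\omega_i f(x_i),\qquad \sigma=\mathrm{ReLU}.
$$

Equal signs give *mean pooling*, up to scale. The signs $(1,-1)$ give the logit of a softmax over two token scores, which we call *contrast pooling*. We omit the output bias, which would cancel under contrast pooling.

Let $\tilde x=(x,1)$. We define

$$
\lambda=\min_{X}\lambda_{\min}\big(X^\top X+\mathbf 1\mathbf 1^\top\big),\qquad \rho=\sqrt{\frac{d+1}{2\lambda}},
$$

and assume $\lambda>0$. The matrix here is the Gram matrix of the $\tilde x_i$, so the extra term accounts for the biases $t_j$. In our contrast examples it does not change the smallest eigenvalue. When $\rho>1$ we write $\gamma=\rho-1$ and $\Lambda=\log(e+1/\gamma)$.

Expectations and the norms $\|\cdot\|_1,\|\cdot\|_2$ of functions refer to a uniformly random sample. The Euclidean norm of a vector has no subscript. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

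### 3.2 Flatness and Sparsity

A parameter $\theta$ is an *interpolant* if $F(X)=y$ on every sample and no pre-activation on the data is exactly zero. The second condition ensures that the Hessian exists. At a global minimum of the squared loss, the Hessian trace is a fixed multiple of

$$
H(\theta)=\mathbb E\|\nabla_\theta F(X)\|^2 .
$$

The same holds for cross entropy with label smoothing. There the targets are a fixed multiple of $y$, which changes none of the ratios below.

Let $T_j(X)$ be the set of tokens of $X$ on which neuron $j$ fires. The activation count is $A(\theta)=\mathbb E\sum_j|T_j|$. We set

$$
H_s=\inf\{H(\theta):\theta\text{ is an interpolant},\ A(\theta)\le s\}.
$$

An interpolant attaining $H_\infty$ is a *flattest minimum*. A neuron can be split into rescaled copies without changing $H$, so flatness never bounds $A$ for all interpolants. The quantity $H_s$ asks whether at least one flat interpolant is sparse.

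## 4 The Price of Activation Sparsity

### 4.1 Illustration

If a neuron fires on one token, the gradient of its output with respect to $(w,t)$ has length $|v|\sqrt{d+1}$. If it fires on two tokens whose signed sum nearly cancels, the length can drop to $|v|\sqrt{2\lambda}$. Firing on both tokens is then cheaper by a factor $\rho$.

To obtain this discount, the hyperplane of the neuron must avoid the segment between the two tokens. We say that a neuron *cuts* a two-token sample if it fires on exactly one token. We will arrange the segments so that every neuron that rarely cuts them fires on a constant fraction of the data. A sparse network can afford only about $s$ such neurons. They leave an error of order $1/\sqrt s$, which must be fitted at the full price.

### 4.2 Gradients w.r.t. Shared Weights

For each neuron, define the following functions of the sample:

$$
u_j=v_j\sum_i\omega_i\,\sigma(w_j\cdot x_i+t_j),\qquad
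\kappa_j=\frac1{\sqrt{2\lambda}}\Big\|\sum_{i\in T_j}\omega_i\tilde x_i\Big\|.
$$

The neuron *contributes* if $u_j\not\equiv0$. The *cost* of a network is $\mathcal C(\theta)=\sum_j\|\kappa_j\|_2\|u_j\|_2$. By the definition of $\lambda$,

$$
\kappa_j=\rho\ \text{ if }|T_j|=1,\qquad \kappa_j^2\ge |T_j|/2\ \text{ always}. \tag{1}
$$

**Lemma 1 (Flatness and cost).** We have $H(\theta)\ge2\sqrt{2\lambda}\,\mathcal C(\theta)$. Equality can be reached without changing $F$ or $\mathcal C$ and without increasing $A$.

*Proof.* Let $\bar u_j=\partial F/\partial v_j$, so that $u_j=v_j\bar u_j$. Neuron $j$ adds $2\lambda v_j^2\|\kappa_j\|_2^2+\|\bar u_j\|_2^2$ to $H$. The AM–GM inequality gives the bound. For equality, delete the neurons that do not contribute. Rescale each remaining one to $(rw_j,rt_j,v_j/r)$, with $r>0$ chosen to equalize its two terms. ∎

We may therefore minimize $\mathcal C$ in place of $H$. For every interpolant, Cauchy–Schwarz and (1) give

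$$
\mathcal C(\theta)\ge\sum_j\mathbb E\,\kappa_j|u_j|\ge\min\{1,\rho\}\sum_j\|u_j\|_1\ge\min\{1,\rho\}. \tag{2}
$$

**Lemma 2 (Memorization).** Every real function $\psi$ on the samples is computed by a network with $A\le1$ and cost $\rho\|\psi\|_1$.

*Proof.* Pick a token $x$ from each sample. The tokens are distinct points of a sphere, so for small $h>0$ the neuron $x'\mapsto\sigma(x\cdot x'-d+h)$ fires only on $x$. Choose its output weight to produce $\psi(X)$. Its cost is $\rho|\psi(X)|$ times the probability of that sample. ∎

### 4.3 Sparse and Dense Flattest Minima

**Theorem 1 (Threshold for flattest minima).**

**(a)** If $\lambda\ge(d+1)/2$, then $H_1=H_\infty$. If $\lambda>(d+1)/2$, every contributing neuron of every flattest minimum fires on at most one token per sample, and all tokens on which it fires lie on one affine hyperplane.

**(b)** Let $d\ge3$, $0<\lambda<(d+1)/2$, $N\in\mathbb N$ and $0<\varepsilon<1$. There is a contrast task with this $\lambda$ and $O(N/\varepsilon)$ samples on which flattest minima exist and are all dense. Each contains $N$ neurons with distinct activation patterns that fire together on at least a $1-\varepsilon$ fraction of the tokens.

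*Proof.* (a) Here $\rho\le1$, so Lemma 2 attains the bound (2). Suppose $\rho<1$. Equality in (2) forces $|u_j|$ to be a positive multiple of $\kappa_j$ for each contributing neuron. It also forces $\kappa_j=\rho$ wherever that neuron fires. By (1), the neuron fires on single tokens. Its activation is the same on all of them, and $w_j\ne0$ because $k\ge2$.

(b) *Construction.* Write

$$
x(q,\phi)=\big(q,\sqrt{d-q^2}\cos\phi,\sqrt{d-q^2}\sin\phi,0,\dots,0\big).
$$

We call the first coordinate the height and the next two horizontal. Choose lengths $\sqrt{d+1}>\ell_0>\dots>\ell_N=\sqrt{2\lambda}$. Choose a small $\eta>0$ and heights close to zero with

$$
q_0<q_0+\eta\ell_0<q_1<q_1+\eta\ell_1<\dots<q_N .
$$

Let $a_i(\phi)=x(q_i+\eta\ell_i,\phi)$ and $b_i(\phi)=x(q_i,\phi)$. By continuity, some $\psi_i\in(0,\pi)$ satisfies $\|a_i(0)-b_i(\psi_i)\|=\ell_i$.

Cluster $i$ consists of the sample $(a_i(0),b_i(\psi_i))$ and of samples $(a_i(\phi),b_i(\phi-\psi_i))$ for distinct values $\phi\in(0,\psi_i]$. We use two values of $\phi$ when $i<N$ and $\lceil3N/\varepsilon\rceil$ values when $i=N$. All labels are $+1$. (Exchanging the tokens of a sample and negating its label changes nothing, so the labels can also be balanced.) The tokens are distinct, and the smallest eigenvalue on cluster $i$ is $\ell_i^2/2$.

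The sample with parameter $\phi$ is the mirror image of the first sample in the vertical plane at angle $\phi/2$. That plane strictly separates the two tokens of the first sample. This has two consequences:

- Every segment in a cluster meets the first segment of that cluster.
- The horizontal parts of the differences $a-b$ in a cluster are distinct and have equal length. There are at least three of them, so they are not collinear.

*The minimal cost.* Let $\kappa_*=\ell_i/\sqrt{2\lambda}<\rho$ on cluster $i$. As in (2), every interpolant has $\mathcal C\ge\mathbb E\kappa_*$. Equality holds exactly when each contributing neuron cuts no sample and satisfies $u_j=h_j\kappa_*$ wherever it fires, for some $h_j>0$.

Equality is attainable. For $i=0,\dots,N$, take a neuron that reads the height and has its threshold just below $q_i$. Give it the positive output weight $(\ell_i^{-1}-\ell_{i-1}^{-1})/\eta$, where $\ell_{-1}^{-1}=0$. These neurons interpolate and meet the equality conditions.

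*Every flattest minimum is dense.* A contributing neuron cuts no sample, so its pre-activation has constant sign on each segment. By the first consequence above, it fires on all of a cluster or on none of it. On a cluster where it fires, $w_j\cdot(a-b)$ is constant. By the second consequence, the horizontal part of $w_j$ is zero. The neuron therefore fires on an initial or a final interval of clusters.

Interpolation says that the $h_j$ of the neurons firing on cluster $i$ sum to $\sqrt{2\lambda}/\ell_i$. This is strictly increasing in $i$. Hence for each $i=1,\dots,N$ some neuron fires on cluster $i$ and not on cluster $i-1$. It fires exactly on clusters $i,\dots,N$. All these neurons fire on cluster $N$, which holds at least a $1-\varepsilon$ fraction of the tokens. ∎

For tokens in general position, part (a) limits each contributing neuron to $d$ tokens of the whole task. In part (b), the activation count grows linearly with the number of samples, even in dimension three. We next turn to minima that are only approximately flattest.

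### 4.4 Sparsifying a Flat Minimum

**Lemma 3 (Upper bound).** For every task with $\rho>1$ and every $s\ge1$,

$$
H_s/H_\infty-1\le C\gamma\min\{1,\sqrt{\Lambda/s}\}.
$$

*Proof.* Let $\mathcal C^*\in[1,\rho]$ be the infimum of the cost over interpolants. Lemma 2 gives $H_1/H_\infty\le\rho$, so we may assume that $s/\Lambda$ exceeds a large constant.

Fix an interpolant of cost $W\le\rho$ in which all neurons contribute. Put $h_j=\|u_j\|_2/\|\kappa_j\|_2$ and $\varphi_j=yu_j/h_j$. Then

$$
\sum_jh_j\varphi_j=1,\qquad \sum_jh_j\|\varphi_j\|_2^2=\sum_jh_j\|\kappa_j\|_2^2=W. \tag{3}
$$

*Sampling.* Let $q=6W/(s-1)$ and $\eta\in[0,1]$. Draw independent Poisson variables $N_j$ with means $h_j/q$. Multiply $v_j$ by $(1-\eta)qN_j/h_j$, and delete the neuron if $N_j=0$. The new output is $(1-\eta)(1+Z)y$, where

$$
Z=q\sum_j(N_j-\mathbb EN_j)\varphi_j .
$$

The expected cost is $(1-\eta)W$. By (1) and (3), the expected activation count is at most $2W/q=(s-1)/3$.

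Restore interpolation with Lemma 2. Since $Z$ is centered, the residual has expected absolute value at most $\eta+2\mathbb E(Z-\eta)_+$. Since $W\ge1$, the expected total cost is at most $W+D$, where

$$
D=\eta\gamma+2\rho\,\mathbb E(Z-\eta)_+ .
$$

Every outcome costs at least $\mathcal C^*$. Apply Markov's inequality to the excess over $\mathcal C^*$ and to the activation count of the sampled neurons. Some outcome has $A\le s$ and cost at most $\mathcal C^*+3(W-\mathcal C^*+D)$. It remains to choose $\eta$ with $D\le CW\gamma\sqrt{\Lambda/s}$, and then to let $W\to\mathcal C^*$.

*The case $\gamma\ge1$.* Take $\eta=0$. By (3), $\mathbb EZ^2=qW$. Thus $D=\rho\,\mathbb E|Z|\le CW\gamma/\sqrt s$.

*The case $\gamma<1$.* Take $\eta=\sqrt{32q\Lambda}\le1$. Let $I_j$ indicate that neuron $j$ fires on the sample. Since $I_j\le\kappa_j^2$, (3) gives

$$
\sum_jh_j\|\varphi_j-I_j\|_2^2\le2(W-1)\le2\gamma .
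$$

Write $\varphi_j=\varphi_j'+\varphi_j''$, where $\varphi_j'$ is $\varphi_j$ clipped to $[0,1]$. Split $Z=Z'+Z''$ accordingly. As $|\varphi_j''|\le|\varphi_j-I_j|$, we have $\mathbb E(Z'')^2\le2q\gamma$. The inequality $(x-a)_+\le x^2/(4a)$ then yields

$$
\mathbb E(Z''-\eta/2)_+\le q\gamma/\eta .
$$

For $Z'$, let $\nu=\sum_jh_j(\varphi_j)_-$. Then $\sum_jh_j(\varphi_j')^2\le1+\nu$. Also $1+2\mathbb E\nu=\sum_j\|u_j\|_1\le W$, so $\mathbb E\nu\le\gamma/2$.

Fix a sample and average over the $N_j$. If $\nu>1$, then $\mathbb E|Z'|\le\nu\sqrt{2q}$. If $\nu\le1$, put $\vartheta=\eta/(8q)$. The Poisson moment generating function gives $\mathbb Ee^{\vartheta Z'}\le e^{2q\vartheta^2}$, because $\vartheta q\le1$. Therefore

$$
\mathbb E(Z'-\eta/2)_+\le\vartheta^{-1}e^{2q\vartheta^2-\vartheta\eta/2}=\frac{8q}{\eta}e^{-\Lambda}\le\frac{8q\gamma}{\eta}.
$$

Averaging over samples gives $D\le\eta\gamma+C\gamma(q/\eta+\sqrt q)\le C\gamma\sqrt{\Lambda/s}$. ∎

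### 4.5 A Task that Resists Sparsification

Take $k=2$, signs $(1,\omega)$ and $0<\lambda<(d+1)/2$. For mean pooling, $\omega=1$, assume also $\lambda>2$. Let $d$ be large, and let $n$ be the largest multiple of $3$ with $2n+2\le d$. Let $\zeta>0$ be sufficiently small in terms of $n$ and $\rho$, and put $\delta=\zeta^9$.

Split the first $2n$ coordinates into two groups of size $n$, one for each label. A sample is generated by the following uniform choices:

1. Choose the label $y$.
2. Partition the group of $y$ into three equal parts $B_0,B_1,B_2$, and let $B=B_1\cup B_2$.
3. Let $z^{(1)},z^{(2)}\in\{0,\pm1\}^{2n}$ have independent signs on $B_1$ and $B_2$ respectively, and zeros elsewhere.
4. Choose a sign $o$.

Put $z=z^{(1)}+z^{(2)}$ and $r=\delta(z^{(1)}+\delta z^{(2)})$. The two tokens, padded with zeros, are

$$
a=\big(\mu(z-\omega r),\ oh_a,\ R\big),\qquad b=\big(\mu r,\ -oh_b,\ R\big).
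$$

The constants $0<h_a<h_b$ are determined by $\|a\|^2=\|b\|^2=d$. The number $\|\tilde a+\omega\tilde b\|^2$ does not depend on the sample. As $\mu\to0$, it tends to $4(d-R^2)$ if $\omega=-1$ and to $4(R^2+1)$ if $\omega=1$. For small $\mu>0$ we can thus choose $R$ to make it equal to $2\lambda$.

The Gram eigenvalues are $\|\tilde a\pm\tilde b\|^2/2$ and sum to $2(d+1)$, so the smaller one is $\lambda$. Each token determines its sample and its position, so all tokens are distinct.

**The minimal cost is $1$.** Use the $4n$ neurons $\sigma(\pm x^{[i]}/\mu-\delta^2/2)$, where $x^{[i]}$ is the $i$-th coordinate. Such a neuron fires on both tokens if $z_i=\pm1$ with the matching sign, and on neither otherwise. Whenever it fires, its pooled activation is the same positive constant. Each sample activates $2n/3$ of these neurons, all from the group of its label. Output weights of equal size, signed by group, therefore give an interpolant with equality in (2).

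Now consider an arbitrary neuron. After absorbing constants, its pre-activations on $a$ and $b$ are

$$
\alpha=w\cdot(z-\omega r)+t+(ogh_a+o'g'),\qquad \beta=w\cdot r+t-(ogh_b+o'g'), \tag{4}
$$

with $w\in\mathbb R^{2n}$ and $g,t\in\mathbb R$. Here $g'=0$. For use in Section 5, we allow any $g'\in\mathbb R$ and an independent uniform sign $o'$. By homogeneity, assume $\|w\|\in\{0,1\}$.

Let $p$ be the probability that the neuron fires on at least one token, and $\pi$ the probability that it cuts the sample. Write $Qu=\mathbb E[u\mid y,B]$. The next two lemmas are proved in Appendix A.

**Lemma 4 (Three types of neurons).** Every neuron of the form (4) with $p>0$ has one of the following types.

- **(I)** It often cuts: $\pi\ge cp$.
- **(II)** It is nearly affine: $p\ge1/2$, $|\mathbb E[yu]|\le\|u\|_2/4$, and $\|Qu-m\|_1\le C\sqrt\pi\|u\|_2$ for some constant $m$.
- **(III)** It reads few coordinates. We have $\|w\|=1$, and $\alpha>0$ on the event $w\cdot z\ge1/3$, which has probability at least $c$. Also $\|u\|_1\ge c|v|$. Some $w'$ with at most three nonzero entries per group satisfies $|u-v\sigma(w'\cdot z)|\le3\zeta|v|$ on every sample.

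In type III, either $w'$ can be chosen with at most one nonzero entry per group, or $\sqrt p\,\|u\|_2\ge(1+c)\|u\|_1$. In the first case we call the neuron a *gate*.

**Lemma 5 (Few coordinates do not determine a constant).** Let $B$ be a uniform subset of $\{1,\dots,n\}$ of size $2n/3$, with indicators $\chi_i$. Let $36\le m\le n/12$.

**(a)** If $P$ is a multilinear polynomial of degree at most $3$ with at most $m$ monomials, then $\mathbb E|P(\chi)|\ge c|P(0)|/\sqrt m$.

**(b)** If $0<\gamma\le1$ and $Y$ is a linear combination of $m$ of the $\chi_i$, then

$$
\gamma\,\mathbb E|1-Y|+\mathbb E(Y-1)_+\ge c\gamma\min\{1,\sqrt{\Lambda/m}\}.
$$

**Lemma 6 (Lower bound).** On this task, for all $1\le s\le cd$,

$$
H_s/H_\infty-1\ge c\gamma\min\{1,\sqrt{\Lambda/s}\}.
$$

*Proof.* Take an interpolant with $A\le s$. Discard neurons that never fire, and assign one type to each of the others. At most $Cs$ neurons have type III, because each has $p\ge c$.

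Let $m_0$ be the sum of the constants of the type II neurons. Choose a label $y$ with $|y-m_0|\ge1$. Given this label, $Q\sigma(w_j'\cdot z)$ depends on at most three indicators and vanishes when they are all zero. Hence

$$
P=y-m_0-\sum_{\mathrm{III}}v_j\,Q\sigma(w_j'\cdot z)
$$

has degree at most $3$, at most $Cs$ monomials, and $|P(0)|\ge1$. Interpolation gives $y=\sum_jQu_j$. Lemmas 4 and 5(a) now imply

$$
\sum_{\mathrm I}\|u_j\|_1+\sum_{\mathrm{II}}\sqrt{\pi_j}\,\|u_j\|_2+\zeta\sum_{\mathrm{III}}|v_j|\ \ge\ \frac c{\sqrt s}. \tag{5}
$$

We compare these sums with the excess cost $\Delta=\mathcal C-1$. We may assume $\Delta\le\gamma$. Write $\Delta=\sum_je_j$, where

$$
e_j=\|\kappa_j\|_2\|u_j\|_2-\mathbb E[yu_j]\ \ge\ 2\,\mathbb E(yu_j)_- . \tag{6}
$$

On this task, $\|\kappa_j\|_2^2=p_j+(\rho^2-1)\pi_j$. This gives a bound for each type:

- In type I, concavity of the square root gives $\|\kappa_j\|_2\ge(1+c\gamma)\sqrt{p_j}$. So $e_j\ge c\gamma\|u_j\|_1$.
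- In type II, $\|\kappa_j\|_2\ge1/2$. So $e_j\ge\frac12\|\kappa_j\|_2\|u_j\|_2\ge\frac12\rho\sqrt{\pi_j}\|u_j\|_2$.
- In type III, $\sum|v_j|\le C\sum\|u_j\|_1\le C\rho$.

Thus (5) yields $C\Delta/\gamma+C\rho\zeta\ge c/\sqrt s$. For small $\zeta$ we obtain $\Delta\ge c\gamma/\sqrt s$, which proves the lemma when $\gamma\ge1$.

Suppose $\gamma<1$. The bounds above and the last part of Lemma 4 show that every neuron other than a gate has $\|u_j\|_1\le Ce_j/\gamma$. Condition on $y=1$, and let $Y=\sum_{\text{gates}}v_jQ\sigma(w_j'\cdot z)$. This is a linear combination of at most $Cs$ indicators, and

$$
\Big|1-Y-\sum_{\text{other }j}Qu_j\Big|\le C\zeta .
$$

It follows that $\mathbb E|1-Y|\le C\Delta/\gamma+C\zeta$. By (6), also $\mathbb E(Y-1)_+\le\Delta+C\zeta$. Lemma 5(b) completes the proof, again for small $\zeta$. ∎

### 4.6 The Main Theorem and Discussions

Lemmas 3 and 6 together determine the trade-off.

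**Theorem 2 (Flatness and sparsity under weight sharing).** Let $0<\lambda<(d+1)/2$ and $1\le s\le cd$. Over all tasks with these values of $d$ and $\lambda$,

$$
c\gamma\min\Big\{1,\sqrt{\tfrac\Lambda s}\Big\}\ \le\ \sup\frac{H_s}{H_\infty}-1\ \le\ C\gamma\min\Big\{1,\sqrt{\tfrac\Lambda s}\Big\}.
$$

The upper bound holds for every $s\ge1$, every number of tokens and all pooling signs. One two-token contrast task gives the lower bound for all $s$ in the stated range. If $\lambda>2$, so does one two-token task with mean pooling.

For $1\le\lambda\le cd$, the worst-case number of activations needed to reach $2H_\infty$ is therefore $\Theta(d/\lambda)$. With a bounded number of activations, the trace can be larger than $H_\infty$ by a factor of order $\sqrt{d/\lambda}$, and by no more.

The inequality in Corollary 2 of Peng et al. (2023) is not contradicted by this. Theorem 2 shows that no improved analysis can guarantee a sparse, nearly flattest minimum independently of the geometry of the tokens.

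## 5 Zeroth Biases and Tokenwise Noises

Peng et al. (2023) propose two remedies for weight sharing. Zeroth biases replace $f(x_i)$ by $f(x_i+d_i)$, with trainable vectors $d_i$ that are now part of $\theta$. The authors clip them to a tenth of the token scale. We allow $\|d_i\|\le\sqrt d/2$.

Independent noise on each token's copy of the parameters replaces $H$, to leading order, by

$$
H^{\mathrm{tok}}=\mathbb E\sum_i\|\nabla_\theta f(x_i+d_i)\|^2 .
$$

Without zeroth biases, AM–GM gives $H^{\mathrm{tok}}\ge2\sqrt{d+1}$ for every interpolant, and the rescaled network of Lemma 2 attains it. Fully independent noise thus makes sparsity free. Noise with correlation $1-\tau$ between tokens corresponds to $H^\tau=(1-\tau)H+\tau H^{\mathrm{tok}}$. We define $H^\tau_s$ as before, now also minimizing over the zeroth biases.

Take the contrast task of Section 4.5. For each sample, add a copy with the tokens exchanged and the label negated. These copies repeat tokens, and for a block without zeroth biases they change nothing.

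**Theorem 3 (Limits of the two remedies).** On these data, for $0\le\tau\le1/2$ and $1\le s\le cd$,

$$
\frac{H^\tau_s}{H^\tau_\infty}\ \ge\ c\,\sqrt{\frac{d}{(\lambda+\tau d)\,s}} .
$$

*Proof.* We first show $H^\tau_\infty\le C\sqrt{\lambda+\tau d}$. Set $d_1=d_2=0$ and use the $4n$ neurons of Section 4.5. The parameters $(w_j,t_j)$ add $v_j^2p_j\big(2(1-\tau)\lambda+2\tau(d+1)\big)$ to $H^\tau$, and $v_j$ adds at most $Cp_j$. Since $\sum_j|v_j|p_j=1$, rescaling makes the total at most $C\sqrt{\lambda+\tau d}$.

The gradients with respect to the $d_i$ can be removed at arbitrarily small cost. For each token $x$, add to $f$ the function

$$
x'\mapsto v\,\sigma\big((x-\nabla f(x)/v)\cdot(x'-x)+h\big)-v\,\sigma\big(x\cdot(x'-x)+h\big).
$$

For large $v$ and then small $h>0$, both neurons fire only on $x$. Their outputs cancel there, and their input gradient is $-\nabla f(x)$. After rescaling they add $O(\sqrt d\,vh)$ to $H^\tau$, which tends to zero with $h$.

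We next show $H^\tau_s\ge c\sqrt{d/s}$. Since $H^\tau\ge H/2$, it suffices to bound $H$ for an interpolant with $A\le s$, and we may assume $H\le\sqrt d$. Let the sign $o'$ record the order of the two tokens, and negate outputs and labels on the exchanged copies. Every neuron then has the form (4), with $g'$ determined by $d_1-d_2$. So Lemma 4 and (5) apply.

Let $G_j=\|\sum_{i\in T_j}\omega_i(x_i+d_i,1)\|$. As in Lemma 1, $H\ge2\sum_j\|G_j\|_2\|u_j\|_2$. On a cut sample $G_j\ge\sqrt d/2$, so

$$
H\ge\sqrt d\sum_j\sqrt{\pi_j}\,\|u_j\|_2 .
$$

In type I we have $\|u_j\|_1\le C\sqrt{\pi_j}\|u_j\|_2$. The first two sums in (5) are therefore at most $CH/\sqrt d$.

A type III neuron fires on $a$ in both orders whenever $w\cdot z\ge1/3$. At least one order has $\|a-b+o'(d_1-d_2)\|\ge\sqrt{2\lambda}$. In that order $G_j\ge\min\{\sqrt d/2,\sqrt{2\lambda}\}$. Hence $\|G_j\|_2\ge c\sqrt\lambda$, and $\sum_{\mathrm{III}}|v_j|\le CH/\sqrt\lambda\le C\rho$. For small $\zeta$, (5) gives $H\ge c\sqrt{d/s}$. ∎

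So clipped zeroth biases leave the $d/\lambda$ lower bound in place. When $1\le\lambda\le\tau d$, a fraction $\tau$ of independent noise still leaves a need for order $1/\tau$ activations.

## 6 Conclusion

We have determined when flatness is compatible with activation sparsity in a block shared across tokens. For $\lambda\ge(d+1)/2$, sparsity costs nothing. Below this value, flattest minima can be arbitrarily dense, and Theorem 2 gives the worst-case price of sparsity up to constants. Fully independent tokenwise noise removes this price, while clipped zeroth biases do not.

The results concern minimizers of the Hessian trace for one ReLU block with fixed pooling. They do not describe the trajectory of SGD, and they do not conflict with the sparsity observed in experiments. The task behind Theorem 2 has exponentially many samples, and we have not determined the trade-off for $s\gg d$. What the examples establish is that an explanation of sparsity in Transformers through flatness must use some further property of the tokens, the architecture or the training noise.

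## Appendix A Proof of Lemmas

**Proof of Lemma 4.** For $\|w\|=1$, the variable $w\cdot z$ is symmetric, with second moment $1/3$ and fourth moment at most $3$. The Paley–Zygmund inequality gives

$$
\Pr(w\cdot z\ge1/3)=\Pr(w\cdot z\le-1/3)\ge c. \tag{7}
$$

Let $c_0$ be a sufficiently small absolute constant. No other constant in this proof depends on it. Assume $\pi<c_0p$, since otherwise the neuron has type I. Put $\Theta=|t|+|g|h_b+|g'|$, and note that $|w\cdot r|\le\delta\sqrt n\|w\|$. One value of $(o,o')$ simultaneously maximizes $\alpha$ and minimizes $\beta$. Its negative does the reverse.

*Case 1: $\Theta>\delta\sqrt n\|w\|$ and $t<0$.* At the value of $(o,o')$ that maximizes $\alpha$, we always have $\beta<0$. Hence $\Pr(\alpha>0)\le4\pi$ and $p\le5\pi$. This contradicts $\pi<c_0p$.

*Case 2: $\Theta>\delta\sqrt n\|w\|$ and $t\ge0$.* At the value that minimizes $\alpha$, we always have $\beta>0$. Hence $\Pr(\alpha\le0)\le4\pi$, and both tokens fire with probability at least $1-5\pi$.

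For each $(o,o')$, the constant terms of $\alpha$ and $\beta$ in (4) are nonnegative. Otherwise the symmetry $(z,r)\mapsto(-z,-r)$ would make a token inactive with probability at least $1/8$. Therefore $\alpha_-\le|w\cdot(z-\omega r)|$ and $\beta_-\le|w\cdot r|$. Write

$$
u=v\ell+v(\alpha_-+\omega\beta_-),\qquad \ell=\alpha+\omega\beta .
$$

By Cauchy–Schwarz, $\|u-v\ell\|_1\le C\sqrt\pi\,|v|\,\|w\|$.

For fixed $(o,o')$, the function $\ell$ is $w\cdot z$ plus a constant. By (7), $|\ell|\ge\|w\|/3$ with probability at least $c$. Since $u=v\ell$ outside an event of probability $5c_0$, we get $\|u\|_2\ge c|v|\|w\|$. Consequently $\|u-v\ell\|_1\le C\sqrt\pi\|u\|_2$. Finally, $Q\ell=(1+\omega)t$ is constant and $\mathbb Ey=0$. For small $c_0$, the neuron has type II.

*Case 3: $\Theta\le\delta\sqrt n\|w\|$.* Since $p>0$, we have $\|w\|=1$. Both $|\alpha-w\cdot z|$ and $|\beta|$ are at most $2\delta\sqrt n$. Thus

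$$
|u-v\sigma(w\cdot z)|\le4\delta\sqrt n\,|v| .
$$

Together with (7), this gives the claims about $\alpha$ and $\|u\|_1$ in type III.

Let $L=w\cdot z^{(1)}$ and $M=w\cdot z^{(2)}$. Each of $|L|$, $|M|$ and $|L\pm M|$ is at most $\sqrt n$. Consider the event

$$
E=\big\{\,|M|-|L|>2\delta\sqrt n,\ \ |L|>\delta\sqrt n\,\big\}.
$$

It is invariant under the four sign changes $(\pm z^{(1)},\pm z^{(2)})$. On $E$, the sign of $\alpha$ is the sign of $M$. On the other hand, $\beta$ equals $\delta(L+\delta M)$ plus a constant. So $\beta$ is larger at the sign change with $L>0>M$ than at the one with $L<0<M$. At least one of these two samples is cut. Hence $\Pr(E)\le4\pi<4c_0$.

Suppose four coordinates of one group have $|w_i|\ge\zeta^2$. With probability at least $c$, this group is chosen, the first three coordinates fall in $B_1$ and the fourth falls in $B_2$. Condition on everything except their four signs. In the multilinear expansion of

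$$
LM(L-M)(L+M)=L^3M-LM^3,
$$

the product of these four signs has coefficient $6w_1w_2w_3w_4$. So for some choice of the signs, the expression has absolute value at least $6\zeta^8$. All four of its factors are then at least $\zeta^8n^{-3/2}$ in absolute value.

This last event therefore has probability at least $c$. It is invariant under exchanging $z^{(1)}$ and $z^{(2)}$, which preserves their joint law. Half of it has $|M|>|L|$, and that half lies in $E$ because $\delta=\zeta^9$. This contradicts $\Pr(E)<4c_0$.

Keeping the three largest entries of $w$ in each group thus changes $w\cdot z$ by at most $n\zeta^2$. The neuron has type III. If the second largest entry of each group is smaller than $\zeta$ in absolute value, the neuron is a gate.

Otherwise, order the entries of some group by size, with $|w_1|\ge|w_2|\ge\zeta$. If $|w_2|\le0.9|w_1|$, the event $\{1\in B_2,\ 2\in B_1,\ 3\in B_0\}$ has probability at least $c$ and lies in $E$. This is again a contradiction, so $|w_2|>0.9|w_1|$.

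Consider the events

$$
\{w_1z_1>0,\ z_2=z_3=0\}\quad\text{and}\quad\{w_1z_1>0,\ w_2z_2>0,\ z_3=0\}.
$$

Each has probability at least $c$, and the neuron fires on both. Every value of $|u|$ on the second is at least $3/2$ times every value on the first. Conditionally on firing, the variance of $|u|$ is therefore at least $c$ times its squared mean. This gives $\sqrt p\,\|u\|_2\ge(1+c)\|u\|_1$. ∎

**Proof of Lemma 5.** Let $b_N(h)$ be the probability that a $\mathrm{Binomial}(N,2/3)$ variable equals $h$. Stirling's formula gives, for $0\le h\le N$,

$$
cN^{-1/2}e^{-C(h-2N/3)^2/N}\le b_N(h)\le CN^{-1/2}.
$$

Fix a set $J$ of at most $n/4$ coordinates and a pattern on $J$ with $h$ ones. Its probability under $\chi$, divided by its probability under independent $\mathrm{Bernoulli}(2/3)$ variables, equals

$$
\frac{b_{n-|J|}(2n/3-h)}{b_n(2n/3)}\ \ge\ c\,e^{-C(h-2|J|/3)^2/n}. \tag{8}
$$

(a) Let $J$ be the set of variables of $P$, so $|J|\le3m\le n/4$. Work first under the product law. In its orthonormal product basis, $P$ has at most $8m$ nonzero coefficients. Each basis function involved has absolute value at most $2^{3/2}$ at the origin. By Cauchy–Schwarz, $|P(0)|\le C\sqrt m\,\|P\|_2$.

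Hypercontractivity gives $\|P\|_4\le C\|P\|_2$ for polynomials of degree at most $3$ in independent $\mathrm{Bernoulli}(2/3)$ variables (O'Donnell, 2014, Chapter 10). By Paley–Zygmund, $|P|\ge\|P\|_2/2$ with probability at least $c$. By Chebyshev's inequality, at least half of this probability lies on patterns with $|h-2|J|/3|\le C\sqrt{|J|}$. On these patterns the ratio (8) is at least $c$, which proves (a).

(b) The left side is convex in the coefficients of $Y$ and invariant under permuting them. We may therefore assume that they are equal. Then $Y$ is a multiple of $U=|B\cap J|$, where $|J|=m$.

Let $0<\eta\le1/16$. If $\mathbb EY\le1-\eta$, the first term is at least $\gamma\eta$. Otherwise $Y\ge1+2\eta$ whenever $U\ge h_0=(1+4\eta)\,2m/3$. By (8),

$$
\Pr(U=h)\ge cm^{-1/2}e^{-C(h-2m/3)^2/m}.
$$

Summing over the integers in $[h_0,h_0+\sqrt m]\subseteq[0,m]$ gives $\Pr(U\ge h_0)\ge ce^{-C\eta^2m}$. Choose $\eta=c\min\{1,\sqrt{\Lambda/m}\}$. This probability is then at least $ce^{-\Lambda}\ge c\gamma$, so the second term is at least $c\gamma\eta$. ∎
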